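# The Optimal Error-Computation Tradeoff for Hashing-Based Point Transformers

Claude

*Autonomous unpublished manuscript*

## Abstract

This study determines how accurately local attention on a point cloud can be computed by a few block-diagonal attention passes, the operation behind hashing-based point transformers such as HEPT. Suppose that neighborhoods in $\mathbb R^d$ hold at most $k$ points and that $m$ hash tables with blocks of size at most $B$ are used. We prove that the optimal worst-case rate of missed attention entries is
$$\Theta_d\big((k/B)^{\nu/(d+1-\nu)}\big)\qquad\text{whenever }\nu\le d.$$
The integer $\nu=\nu(m)$ depends on $m$ alone. It equals $1,2,4$ for $m=1,2,3$ and grows as $\Theta(m^2)$. Independent repetition of any hash family has exponent at most $m/d$, so it is polynomially suboptimal from two tables on. For a fixed attention radius, an explicit data-independent hash attains the optimum. For arbitrarily non-uniform clouds, the bound follows from an extension of the geometric separator theorem to every codimension.

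## 1 Introduction

Point clouds in high-energy physics and other sciences are too large for full attention, but their interactions are mostly local. Sparse attention exploits locality at the price of irregular memory access. Efficient point transformers therefore sort the points, cut the sorted list into equal blocks, and compute dense attention inside each block. A neighboring pair may be split by a block boundary, so the procedure is repeated with a few different orderings, or *hash tables*.

Miao et al. (2024) studied the tradeoff between error and computation for such methods. Under a condition on the distribution of distances, they showed that OR & AND locality-sensitive hashing (LSH) reduces the error exponentially in the number of independent tables. Their model HEPT uses three tables with blocks of size 100. Their theorems concern particular hash families and one global radius, and they do not bound the block size. This leaves the basic design question open: *given $m$ tables and block size $B$, what is the smallest error that can be guaranteed?*

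In this work, we answer this question up to factors depending only on the dimension. The answer departs from common practice in two ways: the tables should be coordinated, and the blocks should be thin shells. In the plane, for instance, two independent tables have error at least of order $k/B$, whereas two coordinated tables of concentric rings have error of order $(k/B)^2$. No choice of two tables does better.

The main difficulty is to obtain the same rate when the density varies over arbitrarily many scales. For one table, this is done by the geometric separator theorem of Miller et al. (1997). We prove the corresponding statement in every codimension, with no logarithmic loss. For the lower bound, we construct a random low-dimensional slice of a grid that avoids all errors and meets every block in short pieces.

## 2 Preliminaries

**Local Attention.** A point cloud consists of distinct points $x_1,\dots,x_n\in\mathbb R^d$, $d\ge2$, with radii $s_u>0$. The ordered pair $(u,v)$ is *local* if $\|x_u-x_v\|\le s_u$. Attention weights lie in $[0,1]$, vanish on non-local pairs, and are otherwise arbitrary. We write $\mathrm{nnz}$ for the number of local pairs, including those with $u=v$.

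**Hash Tables and Regular Computation.** A *table* is a partition of the cloud into *blocks*; the query and the key of a point lie in the same block. A local pair is *missed* if every table separates it. All other local weights are computed exactly, and duplicates can be masked by comparing block labels. The mean squared error $\epsilon$ of Miao et al. (2024) is thus at most the number of missed pairs divided by $n(n-1)$, with equality for indicator kernels. For a fixed feature dimension, the cost $F$ is proportional to the sum of squared block sizes. Blocks of size at most $B$ can be packed into $2n/B+1$ bins of size $B$, so a bound on block sizes gives fully regular computation.

**Padding.** Given several partitions of a metric space, a point is *$r$-padded* if its closed $r$-ball lies in one block of one of them.

**Notation.** Implicit constants and the letter $C$ depend only on $d$ unless stated otherwise, and $C$ may change between occurrences. We write $\mathbb B(x,R)$ for a Euclidean ball and $\Delta_\nu=\{w\in\mathbb R_{\ge0}^\nu:\sum_a w_a=1\}$.

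## 3 Error-Computation Analysis for Coordinated Tables

This section states the results; proofs are in Appendix A. The analysis gives three insights.

1. Independent tables cannot achieve an error exponent above $m/d$, whichever hash family is used.
2. Coordinated tables achieve the exponent $\nu/(d+1-\nu)$, and this is optimal.
3. Non-uniform density costs only a constant factor.

Readers mainly interested in the hash functions can go to Sec. 4.

### 3.1 Characterizing Locality and Coordination

**Assumption 3.1 ($k$-Locality).** For every $u$, the closed ball $\mathbb B(x_u,2s_u)$ contains at most $k$ points.

This does not restrict the positions of the points. It holds for any cloud in which $s_u$ is less than half the distance from $x_u$ to its $k$-th nearest neighbor. It also holds, with $k=O(k_1)$, when the radii are equal and every query has at most $k_1$ keys.

For a $k$-local cloud, the *miss rate* is the number of missed pairs divided by $nk$. Let $e^*(m,B,k)$ be the supremum, over $k$-local clouds, of the least miss rate of $m$ tables with blocks of size at most $B$.

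The next notion measures how far $m$ tables can be coordinated. One may think of $\nu$ available partitions, with $w_a$ indicating how deep a point lies in its block of partition $a$. In each table the point follows one partition, and nearby points must make the same choice at least once.

**Definition 3.2 (Rendezvous Number).** An *$(m,\nu)$-rule* consists of maps $\Phi_1,\dots,\Phi_m:\Delta_\nu\to[\nu]$ and a number $\delta>0$ such that

- $w_{\Phi_c(w)}\ge\delta$ for all $w$ and $c$;
- if $\|w-w'\|_1\le\delta$, then $\Phi_c(w)=\Phi_c(w')$ for some $c$.

Let $\nu(m)$ be the largest $\nu$ for which an $(m,\nu)$-rule exists. Restriction to a face gives rules for all smaller $\nu$.

**Proposition 3.3.** *We have $\nu(1)=1$, $\nu(2)=2$, $\nu(3)=4$, and $\max(m,m^2/256)\le\nu(m)\le m^2$.*

These estimates parallel recent results on tree covers (Sec. 5). We prove them in the form needed here.

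### 3.2 Error-Computation Tradeoff

**Independent Tables.** The first result applies to every OR-construction, including data-dependent ones.

**Theorem 3.4 (Tradeoff of Independent Tables).** *For $B\ge k\ge k_0(d)$, there is a $k$-local cloud with equal radii on which $m$ tables drawn independently from any distribution over tables of block size at most $B$ have expected miss rate $\Omega_{d,m}((k/B)^{m/d})$.*

**Coordinated Data-Independent Tables.** For a common radius, an explicit hash does better, with no assumption on the cloud.

**Theorem 3.5 (Tradeoff of Onion Hashing).** *Let $s>0$, $L\ge1$ and $\nu=\min(\nu(m),d+1)$. There is a distribution over $m$-tuples of hash functions on $\mathbb R^d$ such that, for every cloud with common radius $s$:*

1. *The sum of squared block sizes is $O(L^{d+1-\nu}\,\mathrm{nnz})$. If the cloud is $k$-local, every block has size $O(kL^{d+1-\nu})$.*
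2. *Each query has a missed key with probability $O(L^{-\nu})$, and with probability zero if $\nu=d+1$.*

The local inductive bias assumption of Miao et al. (2024) gives $\mathrm{nnz}=\tilde O(n)$. For $\nu\le d$, Theorem 3.5 then yields $\epsilon=\tilde O\big(\frac1n(\frac nF)^{\nu/(d+1-\nu)}\big)$ in expectation, without their additional condition on distances.

**Arbitrary Tables and Arbitrary Clouds.** Our main theorem shows that this exponent cannot be improved and that it remains attainable with adaptive radii.

**Theorem 3.6 (Optimal Tradeoff).** *Let $\nu=\nu(m)\le d$ and $B\ge k\ge k_0(d)$. Then*
$$e^*(m,B,k)=\Theta\Big((k/B)^{\frac{\nu}{d+1-\nu}}\Big).$$
*Moreover, the largest $n$ such that miss rate zero is attainable on all $k$-local clouds with at most $n$ points is $\Theta\big(k(B/k)^{d/(d+1-\nu)}\big)$.*

The exponent is $\Theta(m^2/d)$, with absolute constants, when $m^2\le d/2$. Table 1 lists small cases.

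| | $m=1$ | $m=2$ | $m=3$ |
|---|---|---|---|
| $d=2$ | 1/2 (1/2) | **2** (1) | **exact** (3/2) |
| $d=3$ | 1/3 (1/3) | **1** (2/3) | **exact** (1) |
| $d=4$ | 1/4 (1/4) | **2/3** (1/2) | **4** (3/4) |
| $d=8$ | 1/8 (1/8) | **2/7** (1/4) | **4/5** (3/8) |

*Table 1: Optimal error exponents, with the limit for independent tables in parentheses. "Exact" means zero error with $B=O(k)$ for a common radius.*

**Nearest-Neighbor Graphs.** Call $G$ a *$\kappa$-ball graph* if it has maximum degree at most $\kappa$ and its vertices have closed balls in $\mathbb R^d$ such that adjacent balls meet and no point is interior to more than $\kappa$ balls. Every $k$-nearest-neighbor graph is an $O(k)$-ball graph (Miller et al., 1997). The next theorem therefore removes the factor 2 from Assumption 3.1, at the price of constants depending on $k$.

**Theorem 3.7 (Separators in Every Codimension).** *Let $G$ be a $\kappa$-ball graph on $n$ vertices and let $1\le\nu\le d$. With constants depending only on $d$ and $\kappa$:*

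1. *$G$ is a subgraph of the strong product of $\nu-1$ bounded-degree trees and a clique of size $O(n^{(d+1-\nu)/d})$.*
2. *$G$ has a $\nu$-coloring whose monochromatic components have size $O(n^{(d+1-\nu)/d})$.*
3. *If $\nu\le\nu(m)$, then for every $B\ge1$ there are $m$ tables of block size at most $B$ that miss $O(nB^{-\nu/(d+1-\nu)})$ edges.*

Part 2 matches the lower bound of Karasev (2013) and Matdinov (2013) for the grid with diagonals. Thus the uniform grid is, up to constants, the hardest ball graph.

## 4 Table Construction

Both constructions first build $\nu$ partitions that pad almost every point, and then merge them into $m$ tables. From now on, put
$$p=\nu-1,\qquad q=d-p=d+1-\nu.$$

### 4.1 Onion Hash Codes

Let $L\ge12\nu^2$. For $x\in\mathbb R^d$, take the distances from its $d$ coordinates to $L\mathbb Z$ and sort them as $y_1\le\dots\le y_d$. For $c\in\{0,\dots,p\}$, set
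$$b_j=\Big\lfloor\frac{y_j+3c}{3\nu}\Big\rfloor\quad(j\in[p]),\qquad g=3\nu\big(b_*+\tfrac12\big)-3c,$$
where $b_*$ is the least positive integer outside $\{b_1,\dots,b_p\}$. The $c$-th hash code is
$$h_c(x)=\Big(b_1,\dots,b_p,\ \Big\lfloor\frac{x-g\mathbf 1}{L}\Big\rfloor\Big).\tag{1}$$

For $d=\nu=2$, the blocks are essentially concentric rings of constant width inside $L\times L$ squares. The rings of one table cover the seams of the other. Blocks have area $O(L)$, and errors occur only near the corners of the squares, which occupy a fraction $O(L^{-2})$ of the plane.

### 4.2 Merging $\nu$ Partitions into $m$ Tables

**Lemma 4.1.** *Fix an $(m,\nu)$-rule and put $r=\lceil2\nu/\delta\rceil$. Given $\nu$ partitions of a metric space, there are $m$ partitions, each of whose blocks lies in a given block, such that every $r$-padded point shares a block with each point within distance $1$ of it.*

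*Proof.* Let $f_a(v)$ be the distance from $v$ to the complement of its block in partition $a$, truncated at $r$. Each $f_a$ is 1-Lipschitz. Put $w(v)=f(v)/\|f(v)\|_1$, choosing $w(v)$ arbitrarily if $f(v)=0$. In table $c$, label $v$ by $a=\Phi_c(w(v))$ together with its block in partition $a$.

Let $u$ be $r$-padded and $v$ within distance 1. Then $\|f(u)\|_1\ge r$, so $\|w(u)-w(v)\|_1\le2\nu/r\le\delta$. Hence $u$ and $v$ choose the same $a$ in some table. Since $f_a(u)\ge\delta r>1$, they also share a block of partition $a$. ∎

### 4.3 Adapting to Non-Uniform Density

The distance to a fixed grid is of no use when the density varies. We replace each $y_j$ by a map to a tree. The tree describes a hierarchy of cells with geometrically decreasing numbers of points, separated by random walls. A point descends the tree and stops at the first level $t$ at which its $O(t)$-step neighborhood meets a wall. Neighboring points then stop at equal or adjacent nodes.

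Points that stop at the same nodes in $p$ independent hierarchies lie near $p$ transversal walls. They therefore form a roughly $q$-dimensional set. A tail bound and the Lovász local lemma make all these sets small simultaneously. Appendix A.4 gives the details.

## 5 Related Work

**Hashing and Serialization for Attention.** Reformer (Kitaev et al., 2020), HEPT (Miao et al., 2024) and Point Transformer V3 (Wu et al., 2024) compute attention in blocks of sorted points. Coordinated hashing is known to eliminate false negatives when enough tables are available. Examples are $d+1$ shifted grids (see Chan, 1998) and the high-dimensional schemes of Pagh (2016) and Ahle (2017). Our results concern budgets too small for this. The staggered offsets in (1) and in Appendix A.4 are the classical device of Kolmogorov and Ostrand (see Ostrand, 1965).

**Separators and Clustered Colorings.** The one-table upper bound follows from Miller et al. (1997). Parts 1 and 2 of Theorem 3.7 for $\nu=2$ follow by combining their theorem with tree-partitions (Ding & Oporowski, 1995). Repeatedly removing separators, as in Linial et al. (2008), gives components of size $O(n^{d/(d+\nu-1)})$. For $d=\nu=3$ this is $n^{3/5}$, against our $n^{1/3}$. Work on asymptotic dimension (Liu & Norin, 2026) concerns the complementary regime of more than $d$ colors. The shells in (1) resemble Guth's (2007) planes bent around a skeleton.

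**Waist Inequalities.** Karasev (2013) and Matdinov (2013) proved that every $\nu$-coloring of $[L]^d$ has a monochromatic component of size $\Omega(L^{d+1-\nu})$. Lemma A.1 is a counterpart that tolerates errors and assumes only that *pairs* are covered. Its proof uses random slices in place of filling inequalities.

**Tree Covers.** Petruschka et al. (2026) reduced $\nu$ Ramsey trees to $O(\sqrt\nu)$ ordinary trees, and four to three, by letting each point choose which tree to follow. Chen, Tan & Xu (2026) and Chen, Huang, Tan & Xu (2026) proved obstructions by antipodal labels and by averaging. Proposition 3.3 and Lemma 4.1 are versions of these ideas, and we do not claim the quadratic phenomenon as new. Our contribution is the tradeoff, including the fact that the one integer $\nu(m)$ governs both its upper and its lower bound in every dimension.

## 6 Conclusion

This work determines the error-computation tradeoff of block-diagonal local attention whenever $\nu(m)\le d$. The optimal exponent is $\nu/(d+1-\nu)$, it requires coordinated tables, and it does not deteriorate on non-uniform clouds.

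The results have limits. The exact value of $\nu(m)$ is not determined for $m\ge4$. For $\nu(m)>d$, we prove exactness only for a common radius. The constants grow quickly with $d$, the time needed to build the adaptive tables is not analyzed, and we report no experiments.

## A Theoretical Results

We use the following standard form of the **local lemma** (see Haeupler et al., 2011, taking weights $x(A)=2\Pr[A]$). Consider finitely many bad events determined by independent variables. Suppose that each bad event, together with those sharing a variable with it, has total probability at most $1/4$. Then with positive probability no bad event occurs. Conditioning on this multiplies the probability of any other event by at most $2^\ell$, where $\ell$ is the number of bad events sharing a variable with it.

### A.1 Proof of Proposition 3.3

**Upper bound $m^2$.** Given a rule, take finitely many points $w^i\in\Delta_\nu$ and a continuous partition of unity $\psi_i$, with $\psi_i$ supported within distance $\delta/2$ of $w^i$. Let $P_c(w)=\sum_i\psi_i(w)e_{\Phi_c(w^i)}$. The continuous map $\frac1m\sum_cP_c$ sends each face of $\Delta_\nu$ into itself, so it is onto. Choose $w$ mapped to the barycenter. Two independent samples from $(\psi_i(w))_i$ always agree in some table. Therefore
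$$1\le\sum_c\|P_c(w)\|_2^2\le\Big\|\sum_cP_c(w)\Big\|_2^2=m^2/\nu.$$

**Upper bound $2^{m-1}$.** For $z$ on the unit $\ell_1$-sphere of $\mathbb R^\nu$, let $\sigma(z)\in\{\pm1\}^m$ list the signs of the coordinates $z_{\Phi_c(|z|)}$. This map is odd, and points within distance $\delta$ never get opposite values. Identify $\{\pm1\}^m$ antipodally with the signed basis vectors of $\mathbb R^{2^{m-1}}$. Averaging with a finite antipodally symmetric partition of unity, with supports of radius less than $\delta/2$, gives a continuous odd map with no zero. The Borsuk–Ulam theorem gives $\nu\le2^{m-1}$.

**Lower bound $m$.** Let $\Phi_c(w)=c$ if $w_c\ge1/(2m)$. Otherwise choose a largest coordinate.

**Lower bound $\nu(3)\ge4$.** Put $\alpha=w_1+w_2$, $x=w_1/\alpha$ and $y=w_3/(1-\alpha)$, where defined. For $c\in[3]$, let $X_c=1$ if $x>c/4$ and $X_c=2$ otherwise. Let $Y_c=3$ if $y>c/4$ and $Y_c=4$ otherwise. Call $X_c$ *stable* if $|x-c/4|\ge1/8$, and likewise for $Y_c$. At most one $X_c$ and one $Y_c$ are unstable.

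Use $(X_1,X_2,X_3)$ if $\alpha>2/3$ and $(Y_1,Y_2,Y_3)$ if $\alpha<1/3$. In the middle range use

- $(X_1,Y_2,Y_3)$ if $X_1$ is stable;
- $(Y_1,X_2,Y_3)$ if $X_1$ is unstable and $Y_3$ is stable;
- $(Y_1,Y_2,X_3)$ otherwise.

Every chosen coordinate is at least $1/12$. Sufficiently close points agree in any table where they use the same symbol and it is stable for one of them. This clearly happens if they use the same extreme pattern. Each middle pattern has a stable $X$ and a stable $Y$, so it agrees with itself and with both extremes. The first and second middle patterns agree in table 3, the first and third in table 2, and the second and third in table 1.

**Quadratic lower bound.** Since $\nu(m)$ is monotone, it suffices to construct a rule with $\nu=R^2$, where $R=m/8$ and $m\ge8$ is a power of two. Arrange the coordinates as $w_{i,a}$ with $i,a\in[R]$. Choose $\theta_{c,a}\in[1,2]$ with rationally independent logarithms, and let $X_{i,c}(w)$ be a coordinate of row $i$ maximizing $\theta_{c,a}w_{i,a}$.

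In a row of positive weight, at most $R-1$ tables have a tie for the maximum. Indeed, $R$ ties from distinct tables would form a cycle on $[R]$ and give a relation among the logarithms. By compactness there is $\delta>0$ with the following property. For every $w$ and every row $i$ of weight at least $1/(2R)$, all but $R-1$ of the $X_{i,c}$ are constant within distance $\delta$ of $w$. Call these tables stable for row $i$. We may assume $\delta\le1/(4R^2)$.

Identify $[m]$ with a binary vector space, and let $I_1,\dots,I_R$ be the supports of distinct nonzero linear forms. Then $|I_i\setminus I_{i'}|=2R$ for $i\ne i'$. Given $w$, fix a heaviest row $i'$. For each other row $i$ of weight at least $1/(2R)$, greedily choose a distinct stable table $c\in I_i\setminus I_{i'}$ and use $X_{i,c}$ there. Use $X_{i',c}$ in all remaining tables.

Every chosen coordinate is at least $1/(4R^2)$. Suppose $w'$ is within $\delta$ of $w$ and its chosen heaviest row is $i$. Then $w'$ uses row $i$ throughout $I_i$, and $w$ uses row $i$ in some stable table of $I_i$. They agree there. ∎

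### A.2 Proof of Theorem 3.4

We first prove a lower bound for arbitrary tables, which is also used for Theorem 3.6. Two sites of $[L]^d$ are *adjacent* if their $\ell_\infty$-distance is 1.

**Lemma A.1.** *Let $\nu=\nu(m)\le d$. There is $\gamma=\gamma(d)>0$ with the following property. Suppose $m$ partitions of $[L]^d$ and a set $E\subseteq[L]^d$ are such that any two adjacent sites outside $E$ share a block. Then either $|E|>\gamma L^{d-\nu}$, or some block has more than $\gamma L^q$ sites outside $E$.*

*Proof.* Suppose neither holds. We construct an $(m,\nu+1)$-rule, which contradicts the definition of $\nu(m)$.

**1. A Random Slice.** For $j=0,\dots,d$, let $\Gamma_j$ be the unit grid of $\mathbb R^\nu$ translated by $\frac j{d+1}\mathbf 1$. Put $\omega=\frac1{4(d+1)}$. For $j\ge1$, give every cube of $\Gamma_j$ an independent uniform value in $[L]$, and let $g_j(z)$ be the average of this step function over $z+[-\omega,\omega]^\nu$. Define
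$$\varphi(z)=(\lfloor g_1(z)\rfloor,\dots,\lfloor g_d(z)\rfloor)\in[L]^d.$$

Call $j$ *free at $z$* if some coordinate of $z$ is within $\omega$ of $\frac j{d+1}+\mathbb Z$. Each coordinate makes at most one index free, so at most $\nu$ of the indices $0,\dots,d$ are free. If $j\ge1$ is not free, then $g_j(z)$ is the value of the $\Gamma_j$-cube containing $z$.

Fix a closed cube $Q$ of $\Gamma_0$. Choose $d-\nu$ indices $j\ge1$ and, for each, a $\Gamma_j$-cube meeting $Q$. Their values define a uniformly random $\nu$-dimensional coordinate flat of $[L]^d$ in the corresponding direction. There are at most $C$ such choices, and the resulting flats cover $\varphi(Q)$. Hence the event $A_Q$ that $\varphi(Q)$ meets $E$ has probability at most $C|E|/L^{d-\nu}\le C\gamma$.

Let $Q'$ be the part of $Q$ within $\omega$ of its boundary. There the index 0 is free, so $\varphi(Q')$ is covered by $C$ uniformly random flats of dimension $\nu-1$. For a block $\beta$, call $Q$ *$\beta$-open* if $\varphi(Q')$ meets $\beta\setminus E$. This has probability at most $C|\beta\setminus E|/L^q\le C\gamma$.

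**2. Avoiding Errors and Long Paths.** The events for $Q$ depend only on values of cubes within distance $\omega$ of $Q$. For small $\gamma$, the local lemma lets us condition on no $A_Q$ occurring in $[0,N]^\nu$.

Fix $\beta$ and a path of $\ell=\lceil\sqrt N\rceil$ distinct cubes, consecutive ones touching. At least $\ell/C$ of these cubes depend on disjoint variables. The conditional probability that all are $\beta$-open is therefore at most $2^{C\ell}(C\gamma)^{\ell/C}$. There are at most $mL^dN^\nu3^{\nu\ell}$ choices of block and path. If $\gamma$ is small enough in terms of $d$, the union bound tends to zero as $N\to\infty$. For large $N$, fix a slice on $[0,N]^\nu$ that avoids $E$ and has no such path.

**3. Extracting a Rule.** Choose $0<\eta<\omega$ so that points within distance $\eta$ map to equal or adjacent sites. Split each $\varphi^{-1}(\beta)$ into classes connected by steps of length at most $\eta$. Any two points within $\eta$ then share a class in some table.

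A step between different cubes has both ends within $\omega$ of their boundaries. Hence a class either stays in one cube or visits only a connected set of $\beta$-open cubes. In both cases its diameter is $O(\sqrt N)$.

Identify $\Delta_{\nu+1}$ with $\{z\ge0:\sum_i z_i\le N\}$. The classes have diameter $o(1)$ in $\Delta_{\nu+1}$. For large $N$, each class therefore has a coordinate that is at least $1/(2\nu+2)$ throughout it. Let $\Phi_c$ select such a coordinate on each class of table $c$. This is an $(m,\nu+1)$-rule. ∎

**Lemma A.2.** *Let $\nu=\nu(m)\le d$ and $B\ge k\ge k_0(d)$. There is a $k$-local cloud with equal radii and $O(k(B/k)^{d/q})$ points on which any $m$ tables of block size at most $B$ have miss rate $\Omega((k/B)^{\nu/q})$.*

*Proof.* Put $s=\sqrt d+1$, $k_0=(4s+2)^d$ and $k'=\lfloor k/k_0\rfloor$. For a constant $K\ge6$, put $b=KB/k'$ and $L=\lceil((b+1)/\gamma)^{1/q}\rceil$. Choose $K=K(d)$ so large that $m2^{-b}\le\gamma L^{-\nu}/2$ whenever $B\ge k$. Place $k'$ points within distance $1/4$ of each site of $[L]^d$. With radius $s$, this cloud is $k$-local, and points at adjacent sites form local pairs.

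Fix the tables and choose an independent uniform representative of each site. This induces $m$ partitions of $[L]^d$. Let $E$ consist of the sites whose representative either forms a missed pair with another representative, or shares some block with at least $b$ other representatives. Lemma A.1 shows that $|E|>\gamma L^{d-\nu}$ always.

Given one representative, the number of others in one of its blocks is a sum of independent indicators with mean at most $B/k'\le b/6$. By the Chernoff bound, it reaches $b$ with probability at most $2^{-b}$. Thus the expected number of missed pairs of representatives is at least $\gamma L^{d-\nu}/2$. A pair at distinct sites is selected with probability $1/k'^2$. At least $\gamma k'^2L^{d-\nu}/2$ pairs are therefore missed, while $n=k'L^d$. ∎

**Proof of the Theorem.** Take the cloud of Lemma A.2 for one table. Let $\pi_e$ be the probability that one random table separates the local pair $e$. Then $\frac1{nk}\sum_e\pi_e=\Omega((k/B)^{1/d})$. There are at most $nk$ local pairs, so convexity gives
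$$\frac1{nk}\sum_e\pi_e^m\ge\Big(\frac1{nk}\sum_e\pi_e\Big)^m=\Omega_{d,m}((k/B)^{m/d}).\qquad∎$$

### A.3 Proof of Theorem 3.5

We may assume $m\le d+1$ and $L\ge12\nu^2$. Take $r$ from Lemma 4.1, rescale so that $s=1/r$, and translate by a uniform vector in $[0,L)^d$. Apply Lemma 4.1 to the partitions (1) of $\mathbb R^d$, in the metric $r\|\cdot\|_\infty$.

**1. Error.** Each $y_j$ is 1-Lipschitz in $\ell_\infty$ and lies within distance 1 of at most one multiple of 3. Thus, for each $j\in[p]$, at most one $c$ makes $b_j$ non-constant on the unit $\ell_\infty$-ball around $x$. There are $p+1$ values of $c$, so for one of them all $b_j$, and hence $g$, are constant on this ball.

Suppose $h_c$ is still non-constant there. Then some coordinate of $x$ is within 1 of $g+L\mathbb Z$. Since $0<g\le\frac92\nu^2<L/2$, its distance $y$ to $L\mathbb Z$ satisfies $|y-g|\le1$. Hence $\lfloor(y+3c)/(3\nu)\rfloor=b_*$, so $y$ is none of $y_1,\dots,y_p$. This is impossible if $p=d$. Otherwise it forces $y_\nu\le y\le6\nu^2$, which has probability $O(L^{-\nu})$. Outside this event $x$ is $r$-padded and has no missed key.

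**2. Computation.** A block of (1) lies in a cube of side $L$. At each of its points, some $p$ coordinates are confined to $O(1)$ prescribed intervals of length $O(1)$. The block therefore meets $O(L^q)$ cells of a fixed grid whose cells have Euclidean diameter $s$. In a $k$-local cloud each cell has at most $k$ points. In any cloud, Cauchy–Schwarz gives, for each table,
$$\sum_{\text{blocks }\beta}|\beta|^2\le CL^q\sum_\beta\sum_{\text{cells }Q}|\beta\cap Q|^2\le CL^q\,\mathrm{nnz}.\qquad∎$$

### A.4 Proof of Theorem 3.6

We work in a setting that also covers Theorem 3.7. Let $G$ be a finite graph on $V$. Each vertex has a closed ball $\mathbb B_v$ and a point $x_v\in\mathbb B_v$. The points are distinct, and adjacent vertices have intersecting balls. We identify $v$ with $x_v$. A measure $\mu$, called *mass*, gives all vertices the same weight, at most 1.

Fix an integer $r\ge1$. Let $U_t(v)$ be the union of the balls of all vertices within graph distance $r(t+1)$ of $v$. It is path-connected, and we denote its diameter by $h_t(v)$. Assume that, for some $\lambda\ge1$, all $t\ge0$ and every ball $D$ of radius $R$,
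$$\sum_{v:\,U_t(v)\cap D\ne\emptyset}\mu(v)\min\Big(1,\frac{h_t(v)}R\Big)^d\le\lambda^{t+1}.\tag{P}$$

**Proposition A.3.** *Assume (P), and let $1\le\nu\le d$ and $L\ge1$. There are $\nu$ partitions of $V$ with blocks of mass $O_{d,\lambda}(L^q)$ such that the vertices that are not $r$-padded in $G$ have mass $O_{d,\lambda}(\mu(V)L^{-\nu})$. If $\mu(V)\le L^d$, all vertices are $r$-padded.*

The proof needs two lemmas. The first is a variant of the compressed quadtree. For an open ball $D$, let $D^+$ be its concentric dilation by $4\sqrt d$.

**Lemma A.4.** *There is $C_0=C_0(d)$ such that the following holds for $W\subseteq V$ and $C_0\le M<\mu(W)$. There are a finite family $\mathcal D$ of open balls and a partition of $\mathbb R^d\setminus\bigcup\mathcal D$ into relatively open sets, called necks. Call the necks and the balls $D^+$ envelopes. There are at most $C\mu(W)/M$ envelopes. Each meets at most $C$ others and contains mass at most $M$ of $W$.*

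*Proof.* **1. Sampling.** Order $W$ so that each half-open dyadic cube cuts out an interval. Taking equally spaced elements gives $S\subseteq W$ with $2\le|S|\le C\mu(W)/M$ such that each interval disjoint from $S$ has mass at most $M/C_0$.

A closed ball $\mathbb B(z,R)$ is covered by at most $2^d$ dyadic cubes lying inside $\mathbb B(z,5\sqrt dR)$. Call their union its *box*. A box, its complement, or a difference of two boxes cuts out at most $2^{d+1}$ intervals. For large $C_0$, such a set has mass at most $M$ if it contains at most one point of $S$.

**2. Balls.** Let $\rho(z)$ be the distance from $z$ to its second nearest point of $S$. This function is positive and 1-Lipschitz. Put $A=100\sqrt d$ and $S(z)=S\cap\mathbb B(z,A\rho(z))$. Call $z$ a *core point* if $\operatorname{diam}S(z)>\rho(z)/A$. The core is bounded and contains $S$.

Let $\eta=1/(1000d)$. Choose a maximal set $Z$ of core points for which the open balls $\mathbb B(z,\eta\rho(z)/4)$ are disjoint. The family $\mathcal D=\{\mathbb B(z,\eta\rho(z)):z\in Z\}$ covers the core. The box of each $D^+$ contains at most one point of $S$, so $D^+$ has mass at most $M$. Intersecting balls $D^+$ have comparable radii, so by volume each meets at most $C$ others.

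To count $Z$, list $S$ in farthest-first order. The *insertion radius* of a point is its distance to the earlier points. For every $\xi$, the points with insertion radius above $\xi$ are $\xi$-dense in $S$. For $z\in Z$, take $\xi=\rho(z)/(3A)$. Since $z$ is a core point, two distinct such points lie within $(A+1)\rho(z)$ of $z$. The later one has insertion radius between $\xi$ and $2(A+1)\rho(z)$. Charge $z$ to it. By volume, each point is charged at most $C$ times. Hence $|Z|\le C|S|$.

**3. Necks.** A non-core point $z$ has $S(z)\subseteq\mathbb B(z,2\rho(z))$. It follows that $S(z)=S(z')$ whenever $z,z'$ are non-core and $\|z-z'\|\le\rho(z)/2$. Define the necks by grouping the points outside $\bigcup\mathcal D$ according to $S(z)$. They are relatively open, and each $D^+$ meets at most one. Every neck is closed, so by connectedness of $\mathbb R^d$ it meets some $D^+$. There are thus at most $|Z|$ necks.

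Consider the neck with $S(z)=S'$. Fix $o\in S'$, and put $a=\operatorname{diam}S'$ and $b=\operatorname{dist}(S',S\setminus S')$, possibly infinite. On this neck,
$$\big|\|z-o\|-\rho(z)\big|\le a\le\rho(z)/A,\qquad b\ge(A-2)\rho(z).$$
Hence $Aa/2\le\|z-o\|\le2b/A$. The neck lies in the box of $\mathbb B(o,2b/A)$, read as $\mathbb R^d$ if $b=\infty$, minus the box of $\mathbb B(o,a)$. This difference avoids $S$, so the neck has mass at most $M$.

Conversely, if $2Aa\le\|z-o\|\le b/(2A)$, then $S(z)=S'$ and $\rho(z)\ge Aa$, so $z$ is not a core point. Now let $D^+$, with center $z\in Z$, meet the neck at $y$. Both $\rho(z)$ and $\|z-o\|$ are within a factor 2 of $\|y-o\|$. Therefore
$$\|z-o\|\in[Aa/4,\,2Aa]\cup[b/(2A),\,4b/A].$$
By volume there are at most $C$ such centers. ∎

When $\mu(W)\le M$, we use no balls and the single neck $\mathbb R^d$.

**Random Walls.** Choose $\nu$ generic rotations, so that any selection of one column from each is linearly independent. Choose small open neighborhoods $\mathcal O_1,\dots,\mathcal O_\nu\subset SO(d)$ on which this independence is uniform. For $D=\mathbb B(z,R)$, define
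$$Q_D^j=z+aR\,O[-1,1]^d,$$
where $a$ is uniform in $[2,3]$ and $O$ is independently Haar-uniform in $\mathcal O_j$. Then $D\subset Q^j_D\subset D^+$. All these cubes are independent, and we call $\partial Q^j_D$ a *$j$-wall*.

Let $H$ be the hyperplane of a specified facet. Its normal has bounded density on the sphere, and its offset is uniform in an interval of length $R$. Thus, for all $x,x'$ and $\xi>0$,
$$\Pr[x,x'\text{ are both within }\xi\text{ of }H]\le C\,\frac\xi R\,\min\Big(1,\frac\xi{\|x-x'\|}\Big).\tag{2}$$

The essential feature of the next bound is that it is superlinear in $\mu(W)$.

**Lemma A.5.** *Let $1\le p<d$. Fix $t$, $W\subseteq V$ and balls $D_1,\dots,D_p$. Let $X$ be the mass of those $v\in W$ for which $U_t(v)$ meets $\partial Q^j_{D_j}$ for all $j\in[p]$. Then, for every $b>0$,*
$$\Pr[X>b]\le C\lambda^{(t+1)d}\Big(\frac{\mu(W)}{b^{d/q}}\Big)^{1+q/d}.$$

*Proof.* Write $\lambda_t=\lambda^{t+1}$, $h_v=h_t(v)$ and $M=\mu(W)$. By a union bound, it suffices to treat one specified facet of each cube. Rescale so that the smallest of the balls, $D$, has radius 1. The $p$ hyperplanes meet in a $q$-flat. By uniform transversality, every counted $x_v$ lies within $Ch_v$ of this flat. Moreover, $U_t(v)$ meets $D^+$.

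**1. Large Sets.** By (P), the counted vertices with $h_v\ge1$ have mass at most $C\lambda_t$. For $\xi\le1$, those with $h_v\in[\xi,2\xi)$ lie in $C\xi^{-q}$ balls of radius $\xi$, and each ball contributes mass at most $\lambda_t$. So, for $\theta\le1$, the counted vertices with $h_v\ge\theta$ always have mass at most $C_1\lambda_t\theta^{-q}$, for some $C_1=C_1(d)\ge1$.

We may assume $M>b$, since otherwise the probability is zero. If $b<2C_1\lambda_t$, then $M/b^{d/q}\ge(2C_1\lambda_t)^{-p/q}$. As $\frac pq(1+\frac qd)\le d$, the asserted bound then exceeds 1 for large $C$. Otherwise $M\ge1$, and we define $\theta\le1$ by $C_1\lambda_t\theta^{-q}=b/2$. The event $X>b$ implies $Y>b/2$, where $Y$ is the counted mass with $h_v\le\theta$.

**2. Small Sets.** For $\xi=\theta,\theta/2,\dots$, let $W_\xi=\{v\in W:\xi/2<h_v\le\xi\}$, and let $Y_\xi$ be its contribution to $Y$. Independence and (2) give
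$$\mathbb E\,Y_\xi^2\le C\xi^p\sum_{u\in W_\xi}\mu(u)\sum_{v\in W_\xi}\mu(v)\min\Big(1,\frac\xi{\|x_u-x_v\|}\Big)^p.$$
By (P), the mass of $W_\xi$ within distance $i\xi$ of $x_u$ is at most $C\lambda_ti^d$ for $i\ge1$. Sum over dyadic $i$ up to $J=M^{1/d}$, and bound the remaining mass by $M$. The inner sum is at most
$$C\lambda_tJ^q+MJ^{-p}\le C\lambda_tM^{q/d}.$$
The triangle inequality in $L^2$ now gives $\mathbb EY^2\le C\lambda_t\theta^pM^{1+q/d}$. Therefore
$$\Pr[Y>b/2]\le C\lambda_t^{d/q}M^{1+q/d}\,b^{-2-p/q}.$$
Finally, $2+p/q=\frac dq(1+\frac qd)$. ∎

**Proof of Proposition A.3.** In this proof $C$ may depend on $d$ and $\lambda$. It does not depend on the large constants $\Lambda$ and $K$, which are chosen in that order.

**1. A Deterministic Tree.** Put $M_t=C_0L^d\Lambda^{-\max(0,t-2\nu)}$ for $t\ge0$. Let $T\ge2\nu$ be the last index with $M_T\ge C_0$. The root has level $-1$ and vertex set $V$. For a node $\sigma$ of level $t-1<T$ with vertex set $V_\sigma$, apply Lemma A.4 to $(V_\sigma,M_t)$. Call the resulting balls the *balls of $\sigma$*, and give them level $t$. For each envelope, create a child whose vertex set is the part of $V_\sigma$ in that envelope.

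A node of level $t\ge0$ has mass at most $M_t$, and at most $C\Lambda$ children and balls. There are no balls of levels $1,\dots,2\nu$. Each vertex belongs to at most $C^{t+1}$ nodes of level $t$.

**2. Random Maps to the Tree.** Order the balls of each node. For each $j\in[\nu]$, a vertex $v$ follows a *$j$-path* down from the root. At $\sigma$, it moves to the child of $D^+$, where $D$ is the first ball of $\sigma$ with $x_v\in Q_D^j$. If there is no such ball, it moves to the child of its neck. Vertices at $\sigma$ that lie in one connected set avoiding the $j$-walls of $\sigma$ move to the same child.

For $j\in[p]$, let $t_j(v)$ be the least $t\in\{0,\dots,T\}$ such that $U_t(v)$ meets a $j$-wall of a node of level at most $t-1$ on the $j$-path of $v$. Put $t_j(v)=T+1$ if there is none. Let $\alpha_j(v)$ be the node of level $t_j(v)-1$ on that path.

If $u,v$ are within graph distance $r$, then $\alpha_j(u)$ and $\alpha_j(v)$ are equal or adjacent. To see this, let $t=t_j(v)\ge t_j(u)$; the case $t=0$ is trivial. The connected set $U_{t-1}(v)$ contains $x_u$ and avoids the $j$-walls of the nodes of level at most $t-2$ on the path of $v$. Hence the two paths agree down to level $t-1$. If $t\ge2$, then also $U_{t-2}(u)\subseteq U_{t-1}(v)$, so $t_j(u)\ge t-1$.

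**3. The Partitions.** For $c\in\{0,\dots,p\}$, delete the tree edges between levels $\ell-1$ and $\ell$ for all $\ell\equiv2c\pmod{2\nu}$. Group the vertices by the components containing $\alpha_1(v),\dots,\alpha_p(v)$. Split the group in which all these components contain the root according to the level-0 node on the $\nu$-path. This is partition $c$.

The map $\alpha_j$ sends the $r$-ball of $v$ into the star around $\alpha_j(v)$, and this star is cut for at most one $c$. So for some $c$ the whole ball lies in one group. If $v$ is not $r$-padded, this must be the root group, and the final split must cut the ball. Since there are no balls of levels $1,\dots,2\nu$, the set $U_{2\nu}(v)$ then meets a level-0 $j$-wall for every $j\in[\nu]$. Call a vertex with this last property *exceptional*.

**4. Localizing the Top-Level Walls.** A level-0 ball $D$ is *near* a level-0 node $\tau$ if $D^+$ is within two steps of the envelope of $\tau$ in the intersection graph of level-0 envelopes. This relation has degree at most $C$ on both sides.

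If $v\in V_\tau$ and $U_t(v)$ meets a level-0 $j$-wall, then it meets the $j$-wall of a ball near $\tau$. Indeed, follow a path in $U_t(v)$ from $x_v$ to the first such wall $\partial Q_D^j$. Before reaching it, the path stays in the envelope of the level-0 node on the $j$-path of $v$. That envelope meets both the open ball $D^+$ and the envelope of $\tau$.

For a level-0 ball $D$, let $V_D$ be the union of the sets $V_\tau$ with $D$ near $\tau$. For a ball of any other node $\sigma$, let $V_D=V_\sigma$. Then $\mu(V_D)\le CM_0$, and each vertex lies in $V_D$ for at most $C^{t+1}\Lambda$ balls of level at most $t$.

**5. Bad Events.** For each level-0 node $\tau$, a *bad event of the first kind* is that the exceptional vertices in $V_\tau$ have mass above $KL^{d-\nu}$. By Step 4, it depends only on the cubes of balls near $\tau$. Write $R_D$ for the radius of $D$. By (2) and independence, the expected exceptional mass in $V_\tau$ is at most
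$$C\sum_{D\text{ near }\tau}\ \sum_{\substack{v\in V_\tau\\U_{2\nu}(v)\cap D^+\ne\emptyset}}\mu(v)\min\Big(1,\frac{h_{2\nu}(v)}{R_D}\Big)^\nu\le CM_0^{1-\nu/d}.$$
The last step uses Hölder's inequality and (P). The event therefore has probability at most $C/K$.

If $p\ge1$, take any $t\in[T]$, a node $\sigma$ of level $t-1$, and balls $D_1,\dots,D_p$ of level at most $t$. The set
$$W=V_\sigma\cap V_{D_1}\cap\dots\cap V_{D_p}$$
is deterministic. A *bad event of the second kind* is that the quantity $X$ of Lemma A.5 exceeds $KL^q/(t+1)^p$. It depends on $p$ cubes. Since $\mu(W)\le M_{t-1}$, its probability is at most
$$\frac{C^t}K\cdot\frac{\mu(W)}{M_0}\cdot\Lambda^{(2\nu+1-t)q/d}.$$

Fix a cube $Q^j_D$ and a value of $t$. By the multiplicity bounds in Steps 1 and 4, the sum of $\mu(W)$ over the events with $D_j=D$ is at most $C^t\Lambda^pM_0$. The bad events of the second kind that involve this cube thus have total probability at most
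$$\frac{\Lambda^p}K\sum_{t\ge1}C^t\Lambda^{(2\nu+1-t)q/d}.$$
Choose $\Lambda$ so that the series converges, and then choose $K$ large. Every bad event depends on at most $C$ cubes, so the local lemma applies. Fix cubes for which no bad event occurs.

If $\mu(V)\le M_0$, there are no level-0 balls and no exceptional vertices. Otherwise there are at most $C\mu(V)/M_0$ nodes of level 0, so the exceptional mass is at most $CK\mu(V)L^{-\nu}$.

**6. Block Sizes.** If $p=0$, each block has mass at most $M_0=C_0L^q$. Let $p\ge1$. For a level-0 node $\tau$ and nodes $\sigma_1,\dots,\sigma_p$, consider the *fiber*
$$\{v\in V_\tau:\alpha_j(v)=\sigma_j\text{ for all }j\in[p]\}.$$
Let $\sigma$ be a deepest node among $\tau,\sigma_1,\dots,\sigma_p$, and let its level be $t-1$. The fiber lies in $V_\sigma$. If $t=T+1$, its mass is at most $M_T<C_0\Lambda$.

Otherwise, for each $v$ in the fiber and each $j$, the set $U_t(v)$ meets the $j$-wall of some ball $D_j$ of level at most $t$. We may take $D_j$ either near $\tau$, or belonging to a non-root node on the path to $\sigma_j$. In both cases $v\in V_{D_j}$. There are at most $(C\Lambda(t+1))^p$ possible tuples of balls, and each accounts for mass at most $KL^q/(t+1)^p$. Every fiber therefore has mass $O_{d,\lambda}(L^q)$.

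Each block lies in a single $V_\tau$ of level 0. For the root group this follows from the final split. For any other group, one of its components lies in the subtree of a single level-0 node. A component not containing the root has at most $(C\Lambda)^{2\nu}$ nodes. The root component has at most $C$ nodes whose vertex sets meet $V_\tau$. So each block is covered by $O_{d,\lambda}(1)$ fibers. ∎

**Proof of the Theorem.** Lemma A.2 gives the lower bound on $e^*$ and the upper bound on the zero-error threshold. For the other directions we may assume $n>k$ and that $B/k$ exceeds a large constant, since the remaining cases are trivial.

Let $\rho(z)$ now be the distance from $z$ to its $(k+1)$-th nearest point of the cloud, and put $\rho_v=\rho(x_v)$. The function $\rho$ is 1-Lipschitz, and $s_v<\rho_v/2$. Set $\mathbb B_v=\mathbb B(x_v,\rho_v/2)$ and $\mu(v)=1/k$. Join $u$ and $v$ if one lies in the ball of the other. Every local pair of distinct points is an edge, and $\rho_u/\rho_v\in[1/2,2]$ on edges. Take $r$ from Lemma 4.1.

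We verify (P). On $U_t(v)$, the function $\rho$ is within a factor $C^{t+1}$ of $\rho_v$, and $h_t(v)\le C^{t+1}\rho_v$. Let $D=\mathbb B(z,R)$ and $R'=R+\rho(z)$. If $U_t(v)$ meets $D$, then
$$\mathbb B_v\subseteq\mathbb B(z,C^{t+1}R'),\qquad\min(1,h_t(v)/R)\le C^{t+1}\rho_v/R'.$$
The first statement holds because $\rho\le R'$ on $D$. The second holds because either $R'\le3R$, or $\rho\ge R'/3$ throughout $D$.

No point lies in more than $k$ of the balls $\mathbb B(x_v,\rho_v/4)$. Indeed, if $v$ has the largest radius among those containing the point, all their centers lie within $\rho_v/2$ of $x_v$. Comparing volumes gives $\sum_v\mu(v)\rho_v^d\le(C^{t+1}R')^d$ over the vertices in question. This proves (P) with $\lambda=\lambda(d)$.

Apply Proposition A.3 with $L=(B/(Ck))^{1/q}$, followed by Lemma 4.1. The blocks have at most $B$ points. Only $O(nL^{-\nu})$ queries have a missed key, and each query has at most $k$ keys. The miss rate is therefore $O((k/B)^{\nu/q})$, and it is zero when $n\le kL^d$. ∎

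### A.5 Proof of Theorem 3.7

Let $\mu$ be the counting measure, and choose distinct points $x_v\in\mathbb B_v$. To verify (P), put $\ell=r(t+1)$ and suppose that $U_t(v)$ meets $D=\mathbb B(z,R)$. Each $\ell$-ball of $G$ has at most $(\kappa+1)^\ell$ vertices.

First suppose that all balls forming $U_t(v)$ have radius at most $R$. Charge $v$ to the largest, say of radius $R_u$. It lies in $\mathbb B(z,(4\ell+3)R)$, and $h_t(v)\le(4\ell+2)R_u$. By volume, the balls charged in this way satisfy $\sum_uR_u^d\le\kappa((4\ell+3)R)^d$.

Otherwise, follow a path of length at most $2\ell$ inside the $\ell$-ball of $v$, from a ball meeting $D$ to a ball of radius above $R$. Charge $v$ to the first ball of radius above $R$ on this path. It meets $\mathbb B(z,(4\ell+3)R)$, so it contains a ball of radius $R$ inside $\mathbb B(z,(4\ell+5)R)$. There are at most $\kappa(4\ell+5)^d$ such balls.

Each ball is charged at most $(\kappa+1)^\ell$ times. Thus (P) holds with $\lambda=\lambda(d,\kappa,r)$.

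Part 3 follows from Proposition A.3 and Lemma 4.1, as in the previous proof. For Parts 1 and 2, take $r=1$ and $L=n^{1/d}$. The root then has a single child, so the tree has bounded degree. By Step 2, each $\alpha_j$ maps adjacent vertices to equal or adjacent nodes. By Step 6, the fibers of $(\alpha_1,\dots,\alpha_p)$ have size $O(n^{q/d})$. This is Part 1.

Finally, color each vertex by a partition in which it is 1-padded. Adjacent vertices of the same color share a block of that partition. Every monochromatic component therefore lies in one block, which proves Part 2. ∎
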